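\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\stend}{\ensuremath{\triangleleft}}
\newcommand{\prend}{\ensuremath{\Box}}
\begin{document}
\title{Critical sampling periods for a general class of triangular systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how often the output of an $n$-dimensional triangular system, with
strictly monotone couplings and global Euclidean Lipschitz constant $L$, must be
sampled in order to recover its state. The supremum of the sampling periods that
work for all such systems is $\frac{2\pi}{nL}(1+O(n^{-2/3}))$, and it equals
$\pi/(\lfloor n/2\rfloor L)$ for $2\le n\le4$. If only the average sampling rate
is prescribed, the critical rate is exactly $(n-1)L/\pi$, which is asymptotically
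twice as large.
\end{abstract}

\maketitle

\section{INTRODUCTION}

We study state estimation from sampled measurements for systems of the form
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1,\nonumber\\
\dot x_n&=f_n(t,x_1,\dots,x_n),\\
y&=x_1,
\end{align}
\end{subequations}
where $n\ge2$ and $f=(f_1,\dots,f_n)'$ is continuous on $\R_{\ge0}\times\R^n$ and
locally Lipschitz in $x$, uniformly for bounded $t$. Boskos and Tsinias \cite{BT}
constructed a switching observer for every forward complete system \eqref{sys}
with the following property.

\textbf{H1.} Each $f_i$, $i<n$, is strictly monotone in $x_{i+1}$ when its other
arguments are held fixed.

Their observer, like the later estimators of \cite{TBT} and \cite{TK}, reads the
output continuously. Its gains are built from lower bounds on the difference
quotients of $f_i$ with respect to $x_{i+1}$. Since H1 supplies no uniform bound
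of this kind, one might expect that weaker couplings require faster sampling. We
show that a sampling period depending only on the dimension and the Lipschitz
constant is enough, and we determine the best such period asymptotically.

For an observable linear time-invariant system whose matrix has norm at most $L$,
every period $h<\pi/L$ preserves observability, whatever the dimension
\cite{KHN}. Sampled observability was linked to interpolation theory in \cite{MS}.
For nonlinear systems, the results known to us concern generic systems \cite{Ae},
or sufficiently small periods under infinitesimal observability \cite{AV}, or give
sufficient bounds for a particular observer. Bounds of the last kind are obtained
in \cite{MAM} and in \cite{KK}; the latter covers the globally Lipschitz systems
\eqref{sys} in which $x_{i+1}$ enters $f_i$ linearly with coefficient one. Our
bounds concern all possible observers, and need neither differentiability nor an
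observable linearization. Besides H1, the two theorems use only the following
assumption.

\textbf{H2.} There is $L>0$ such that $|f(t,x)-f(t,z)|\le L|x-z|$ for all $t\ge0$
and $x,z\in\R^n$.

The rest of this section contains the definitions and the main results. Section 2
treats the zeros of linear Hessenberg systems (Propositions 2.1 and 2.2). Section 3
transfers these results to \eqref{sys}.

\textit{Notations and definitions:} A prime denotes transposition, and $|\cdot|$ is
the Euclidean norm or the induced matrix norm. The standard basis vectors are
$E_1,E_2,\dots$. For a vector or matrix $B$, we write $B^{(s)}$ for its first $s$
rows.

A \textit{schedule} is a sequence $0\le t_1<t_2<\cdots$ tending to infinity. Its
\textit{gaps} are the numbers $t_{k+1}-t_k$ and its \textit{rate} is
$\limsup k/t_k$. The \textbf{Sampled-Data Observer Design Problem (SDODP)} is
solvable for \eqref{sys} on a schedule, if there are maps $G_k:\R^k\to\R^n$ such
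that, for every solution $x(\cdot)$ on $[t_1,\infty)$, the function defined by
\begin{equation}\label{obs}
\dot z=f(t,z),\quad t\in[t_k,t_{k+1});\qquad z(t_k)=G_k(y(t_1),\dots,y(t_k))
\end{equation}
satisfies $x(t)-z(t)\to0$. The observer is \textit{dead-beat} if $z(t)=x(t)$ for all
large $t$. The schedule \textit{aliases} \eqref{sys} if two solutions have the same
output at every $t_k$, while their distance is bounded below by a positive constant.
In that case no estimator of any form can converge for both. We set
\begin{equation}\label{gamma}
\gamma_2=\gamma_3:=\pi,\quad \gamma_4:=\frac\pi2,\quad
\gamma_n:=\max\Big\{\frac{\pi}{n-1},\frac{2\pi}{n+9n^{1/3}}\Big\},\ n\ge5.
\end{equation}

\textit{Theorem 1.1:} Let $n\ge2$ and $L,h>0$.

\noindent (i) If $hL<\gamma_n$, there is an integer $N$, depending only on $n$ and
$hL$, such that for every system \eqref{sys} satisfying H1 and H2, any $N$ output
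samples with gaps at most $h$ determine the solution. The SDODP is then solvable by
a dead-beat observer on every schedule with gaps at most $h$.

\noindent (ii) If $hL>\pi/\lfloor n/2\rfloor$, there is a time-invariant $C^\infty$
system \eqref{sys}, satisfying H1 and H2, which is aliased by the schedule $t_k=kh$.
\stend

Let $h^*(n,L)$ be the supremum of those $h$ for which the SDODP is solvable for all
systems satisfying H1 and H2, on all schedules with gaps at most $h$. By Theorem 1.1,
\[
h^*(n,L)=\frac{\pi}{\lfloor n/2\rfloor L}\ \ (n=2,3,4),\qquad
h^*(n,L)=\frac{2\pi}{nL}\big(1+O(n^{-2/3})\big)\ \ (n\to\infty).
\]
The same formulas hold if only equally spaced schedules, or only smooth
time-invariant systems, are admitted. We do not know whether the first formula
persists for $n\ge5$. When only the rate of the schedule is prescribed, the threshold
can be found in every dimension.

\textit{Theorem 1.2:} Let $n\ge2$ and $L>0$.

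\noindent (i) Under H1 and H2, samples at any times $t_1<\dots<t_n$ with
$t_n-t_1<\pi/L$ determine the solution. The SDODP is solvable by a dead-beat observer
on every schedule of rate greater than $(n-1)L/\pi$.

\noindent (ii) For every $\rho\in(0,(n-1)L/\pi)$ there is a linear system \eqref{sys}
with smooth periodic coefficients, satisfying H1 and H2, which is aliased by a schedule
of rate $\rho$. \stend

Thus, in high dimension, even spacing halves the number of measurements needed per unit
time in the worst case. The examples show where the factor two comes from. They produce
zeros of the output difference in short bursts, and spreading a burst evenly uses about
as many coordinates as producing it.

Hypothesis H2 can be dropped if the gaps are allowed to shrink. Let \eqref{sys} be
forward complete. As in \cite{BT}, we express this by a bound
$|x(t)|\le\beta(t,|x(t_1)|)$, $t\ge t_1\ge0$, where $\beta$ is continuous and increasing
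in each argument. Choose a continuous function $L(\cdot)$ such that $L(t)$ is a Lipschitz
constant of $f(t,\cdot)$ on the ball $|x|\le\beta(t,t)+1$.

\textit{Corollary 1.1:} Let \eqref{sys} be forward complete and satisfy H1. The SDODP is
solvable by a dead-beat observer on every schedule with
$\sup_k\int_{t_k}^{t_{k+1}}L(t)\,dt<\gamma_n$. \stend

These are the assumptions on the system made in \cite[Theorem 1.1]{BT}, and no bound on
the initial state is needed. Our observers invert the sampled output map; we make no
claim about their computational cost.

\section{PRELIMINARY RESULTS}

For a compact interval $J$, let $\Hs_d(J)$ be the set of all
$B=(b_{ij})\in L^\infty(J;\R^{d\times d})$ with $b_{ij}=0$ for $j>i+1$ and $b_{i,i+1}>0$
a.e. The main results rest on the following two propositions.

\textit{Proposition 2.1:} For $n\ge2$ and $0<h<\gamma_n$ there is $N=N(n,h)$ with the
following property. Let $t_1<\dots<t_N$ and $A\in\Hs_n([t_1,t_N])$ satisfy
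\begin{equation}\label{gap}
\int_{t_k}^{t_{k+1}}|A|\le h,\quad k=1,\dots,N-1.
\end{equation}
If $\dot e=Ae$ and $e_1(t_k)=0$ for all $k$, then $e\equiv0$. For $n=4$ one may take
$N=5$. \stend

\textit{Proposition 2.2:} Let $n\ge2$ and $P>\pi$. Each of the following can be achieved
with a smooth $P$-periodic tridiagonal $n\times n$ matrix $A$, having positive
superdiagonal and $\max|A|<1$, and a nonzero solution of $\dot e=Ae$ with
$e(t+P)=\pm e(t)$:

\noindent (i) $e_1$ has at least $n-1$ zeros in $[0,P)$;

\noindent (ii) if $n\ge3$, the first column of $A$ is zero and $e_1$ vanishes at all
integer multiples of $P/\lfloor n/2\rfloor$. \stend

The proof of Proposition 2.1 uses three lemmas on the forced system
\begin{equation}\label{forced}
\dot u=Bu+wE_d,\qquad B\in\Hs_d(J),\quad w\in L^\infty(J;\R).
\end{equation}
We denote by $S(w)$ the least number of \textit{breakpoints} that divide $J$ into
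intervals, on each of which either $w>0$ a.e.\ or $w<0$ a.e. If there is no such
division, $S(w):=\infty$.

The first lemma is classical in substance. It combines P\'olya's factorization \cite{Po}
(see \cite{Hi}, \cite{Ne1} for Hessenberg systems) with the estimate of spherical length
that underlies Nehari's nonoscillation theorem \cite{Ne2}.

\textit{Lemma 2.1:} Let $B\in\Hs_d(J)$ and $m\in J$, and assume that
$\theta(t):=\big|\int_m^t|B|\big|<\pi/2$ on $J$. (Such an $m$ exists whenever
$\int_J|B|<\pi$.) Let $\dot\Phi=B\Phi$, $\Phi(m)=I$. Then:

\noindent (i) For $c\ne0$, the angle between $c$ and $\Phi(t)c$ is at most $\theta(t)$.

\noindent (ii) $\Phi=MU$ with Lipschitz factors, where $M$ is lower triangular with
positive diagonal, $M(m)=I$, and $U$ is upper triangular with unit diagonal. The
substitution $u=Mv$ turns \eqref{forced} into
\begin{equation}\label{chain}
\dot v_i=\alpha_iv_{i+1}\ \ (i<d),\qquad \dot v_d=\alpha_dw,\qquad \alpha_i>0\text{ a.e.}
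\end{equation}

\noindent (iii) If $w=0$ and $u_1$ has $d$ distinct zeros in $J$, then $u\equiv0$. \stend

\textit{Proof:} Along a nonzero solution of $\dot u=Bu$, the unit vector $u/|u|$ has
speed at most $|B|$, which gives (i). In particular $c'\Phi(t)c>0$ for $c\ne0$. The
leading principal minors of $\Phi$ therefore never vanish and are positive, so the
factorization exists. Differentiating it, we get
\[
M^{-1}BM-M^{-1}\dot M=\dot UU^{-1}.
\]
The left side vanishes above the superdiagonal, and its superdiagonal entries are
$\alpha_i:=b_{i,i+1}M_{i+1,i+1}/M_{ii}$. The right side is strictly upper triangular.
Hence the $\alpha_i$ are the only nonzero entries, and \eqref{chain} follows with
$\alpha_d:=1/M_{dd}$.

Rolle's theorem holds for \eqref{chain}: strictly between two zeros of $v_i$, $i<d$,
there is a zero of $v_{i+1}$. In (iii), every $v_i$ thus has a zero. Since $v_d$ is
constant, $v_d,v_{d-1},\dots,v_1$ vanish identically in turn. \prend

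The second lemma replaces the last coordinates by a scalar input with few sign changes.
It trades the number of sign changes against the norm of the remaining system.

\textit{Lemma 2.2:} Let $u$ solve \eqref{forced} and let $1\le s<d$. Let
$\delta\in(0,\pi/2)$ and $K\in\mathbb N$ satisfy $\int_J|B|\le2K\delta$. Then
$\dot u^{(s)}=Cu^{(s)}+\hat wE_s$ for some $C\in\Hs_s(J)$ and $\hat w\in L^\infty(J;\R)$.
The first $s-1$ rows of $C$ are those of $B$, with trailing zeros removed, and
\begin{subequations}
\begin{gather}
|C|\le\frac{|B^{(s)}|}{\cos\delta}\ \text{ a.e.},\qquad
\int_J|C|\le2K\log\frac{2}{\cos\delta},\label{cnorm}\\
S(\hat w)\le S(w)+(d-s+1)K.\quad\stend\label{ccount}
\end{gather}
\end{subequations}

\textit{Proof:} Divide $J$ into $K$ intervals over which $|B|$ has equal integrals. On
each of them apply Lemma 2.1, with $m$ chosen so that $\theta\le\delta$. Let $\Gamma(t)$
be the matrix of the first $s$ columns of $M(t)$, multiplied on the right by the inverse
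of the leading $s\times s$ block of $M(t)$. Then $\Gamma^{(s)}=I$, and the range of
$\Gamma(t)$ is $\Phi(t)\operatorname{span}\{E_1,\dots,E_s\}$. For $c\ne0$ write
$\Gamma c=\Phi g$ with $g$ in this span. By Lemma 2.1(i),
\[
|c|\,|g|\ge g'\Gamma c\ge\cos\theta\,|g|\,|\Gamma c|,
\]
so $|\Gamma|\le1/\cos\theta$. From $u=\Gamma u^{(s)}+\sum_{j>s}v_jME_j$ and
$\dot u^{(s)}=B^{(s)}u$ we obtain the required equation, with
\[
C:=B^{(s)}\Gamma,\qquad \hat w:=b_{s,s+1}M_{s+1,s+1}v_{s+1}.
\]
The first $s-1$ rows of $B$ vanish beyond column $s$, so they are unchanged and
$C\in\Hs_s(J)$. The first bound in \eqref{cnorm} is immediate. The second follows from
$|\dot\theta|=|B|$ and $\int_0^\delta d\theta/\cos\theta\le\log(2/\cos\delta)$.

If one of the $K$ intervals has $r$ breakpoints of $w$ in its interior, then $v_d$ has
at most $r+1$ zeros in that interval. By Rolle's theorem $v_{s+1}$ has at most $r+d-s$.
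These zeros and the $K-1$ division points serve as breakpoints of $\hat w$, which gives
\eqref{ccount}. \prend

The third lemma is a Rolle theorem on intervals of arbitrary length. Its proof adapts
the knot insertion argument of spline theory \cite{LR} to generalized divided differences
(cf.\ \cite{Mu}), which here are defined only locally.

\textit{Lemma 2.3:} Let $u$ solve \eqref{forced} on $J=[t_1,t_N]$, where
$t_1<\dots<t_N$ and $N>d$. Assume that $u_1(t_k)=0$ for all $k$ and that
\begin{equation}\label{window}
\int_{t_k}^{t_{k+d}}|B|<\pi,\quad k=1,\dots,N-d.
\end{equation}
Then $S(w)\ge N-d-1$. \stend

\textit{Proof:} We may assume that $S:=S(w)$ is finite, so that $w\ne0$ a.e.

\noindent\textbf{Step 1: Strict alternation.} Let $g^1$ be the unforced solution with
$g^1(t_1)=E_1$. For $k\ge2$, let $g^k$ be the solution with $g^k(t_1)=0$ whose input is
$|w|$ on $(t_{k-1},t_k)$ and zero elsewhere. Then $g^k_1(t_j)=0$ for $j<k$, and
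$g^k_1(t_k)>0$ by \eqref{chain} on $[t_{k-1},t_k]$. Hence some linear combination $g$ of
the $g^k$ satisfies $g_1(t_k)=(-1)^k$ for all $k$. For small $\eta>0$, the input of
$u+\eta g$ has the same sign as $w$ a.e.

Next set this input to zero on small disjoint closed intervals $Z_1,\dots,Z_S$ centered
at the breakpoints, keeping the initial state. Denote the resulting solution and input
again by $u$ and $w$. If the $Z_j$ are short enough, then
\begin{equation}\label{alt}
(-1)^ku_1(t_k)>0,\quad k=1,\dots,N.
\end{equation}
The input has a fixed sign on each of the $S+1$ components of $J\setminus\bigcup Z_j$.

\noindent\textbf{Step 2: Divided differences.} Let $\tau_0<\dots<\tau_d$ satisfy
$\int_{\tau_0}^{\tau_d}|B|<\pi$, and let $\phi_1,\dots,\phi_d$ be the first components of
a basis of unforced solutions. By Lemma 2.1(iii), $\det(\phi_j(\sigma_l))\ne0$ whenever
$\tau_0\le\sigma_1<\dots<\sigma_d\le\tau_d$. By connectedness these determinants all have
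the same sign. Cramer's rule then gives a unique functional
\begin{equation}\label{dd}
D\phi=\sum_{i=0}^dc_i\phi(\tau_i),\qquad c_d=1,
\end{equation}
which annihilates every $\phi_j$, and shows that $(-1)^{d-i}c_i>0$.

We claim that $w\ge0$ on $[\tau_0,\tau_d]$ implies $Du_1\ge0$. After subtracting an
unforced solution, we may assume that $u_1$ vanishes at $\tau_0,\dots,\tau_{d-1}$.
Repeated use of Rolle's theorem in \eqref{chain} gives zeros $\sigma_i$ of $v_i$ with
$\tau_0\le\sigma_d\le\dots\le\sigma_1=\tau_{d-1}$. Then $v_i\ge0$ on $[\sigma_i,\tau_d]$
for $i=d,\dots,1$ in turn, and so $Du_1=u_1(\tau_d)\ge0$. Likewise, $w\le0$ implies
$Du_1\le0$.

\noindent\textbf{Step 3: Insertion of nodes.} Let $\Sigma\subset J$ be a finite set
containing all $t_k$. Any $d+1$ consecutive points of $\Sigma$ lie in one of the intervals
in \eqref{window}. Let $D_1,D_2,\dots$ be the functionals \eqref{dd} of these blocks, from
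left to right. Let $V(\Sigma)$ be the number of sign changes in the sequence $(D_ku_1)$,
with zeros omitted. By \eqref{alt}, $V(\{t_1,\dots,t_N\})=N-d-1$.

Insert one new point, and denote the new functionals by $\tilde D_k$. If the point lies to
the right or to the left of the $k$-th block, then $D_k=\tilde D_k$ or
$D_k=\tilde D_{k+1}$, respectively. If it lies inside, $D_k-\tilde D_{k+1}$ does not
involve the last node of the block, so it is a multiple of $\tilde D_k$. Comparison of the
coefficients at the first node shows that the multiplier is positive. In all cases, a
nonzero $D_ku_1$ shares its sign with $\tilde D_ku_1$ or $\tilde D_{k+1}u_1$. An
alternating subsequence of the old sequence thus yields one of the same length in the new
sequence. Hence insertion never decreases $V$.

Finally, insert $d$ points in each $Z_j$. A block of $d+1$ consecutive points can no longer
have points on both sides of a $Z_j$. Its convex hull therefore meets at most one component
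of $J\setminus\bigcup Z_j$. By Step 2, $D_ku_1$ is zero or has the sign of $w$ on that
component. Consequently $N-d-1\le V\le S$. \prend

\textit{Proof of Proposition 2.1:} If $h<\pi/(n-1)$, Lemma 2.1(iii) gives the result with
$N=n$. This covers $n=2$. In the remaining cases we assume that $e\not\equiv0$, so that $e$
never vanishes, and bound $N$.

\noindent\textbf{Case 1: $n=3$.} On each $[t_k,t_{k+1}]$ apply Lemma 2.1 with
$\theta\le h/2$, and write $e=Mv$. Define $p(t)\in\R^2$ by
\[
(0,p(t)')'=e(t)-v_1(t)\Phi(t)E_1,\quad\text{that is,}\quad
p_1=M_{22}v_2,\ \ p_2=M_{32}v_2+M_{33}v_3.
\]
At the sampling times $p=(e_2,e_3)'\ne0$. Thus $p$ is continuous on $[t_1,t_N]$. It never
vanishes, because $(v_2,v_3)$ solves a homogeneous linear system on each interval. Write
$p=|p|(\sin\psi,\cos\psi)'$ with $\psi$ continuous.

Fix $t\in[t_k,t_{k+1}]$. The solution $u(\cdot):=e(\cdot)-v_1(t)\Phi(\cdot)E_1$ has
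$u(t)=(0,p(t)')'$, and the last two components of $u(m)$ form $p(m)$. By Lemma 2.1(i),
\[
p(t)'p(m)=u(t)'u(m)\ge\cos(h/2)\,|p(t)|\,|p(m)|.
\]
Hence $|\psi-\psi(m)|\le h/2$ on this interval, and the range of $\psi$ on $[t_1,t_N]$ has
length at most $(N-1)h$.

By Rolle's theorem, $p_1$ vanishes in every $(t_k,t_{k+1})$. Since $\dot v_2=\alpha_2v_3$,
the product $p_1p_2$ is negative just before and positive just after any zero of $p_1$. So
$\psi$ crosses multiples of $\pi$ only upwards, and takes each of them at most once. It
follows that $(N-2)\pi\le(N-1)h$, which is false for $N>1+\pi/(\pi-h)$.

\noindent\textbf{Case 2: $n=4$.} Let $N=5$. For $k=2,3,4$ apply Lemma 2.1 on
$[t_{k-1},t_{k+1}]$ with $m=t_k$. Then $v_4\equiv e_4(t_k)$. This constant is nonzero,
since otherwise the three zeros of $v_1$ would force $v\equiv0$. Suppose that it is
positive. Then $v_3$ is strictly increasing, and $v_2$, which has a zero in each of the two
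open intervals, has the signs $+,-,+$. Hence $e_1>0$ on $(t_{k-1},t_k)$ and $e_1<0$ on
$(t_k,t_{k+1})$. The signs are reversed if $e_4(t_k)<0$. It follows that
$e_4(t_2),e_4(t_3),e_4(t_4)$ alternate in sign.

Thus $e_4$ vanishes in both $[t_2,t_3]$ and $[t_3,t_4]$. So does $e_2$, because
$\dot e_1=a_{11}e_1+a_{12}e_2$. Apply Lemma 2.1 on $[t_2,t_4]$ to the first two equations,
with input $a_{23}e_3$. Rolle's theorem shows that $e_3$ vanishes somewhere in $[t_2,t_4]$.
Therefore every component of $e$ has a zero in one and the same interval $[t_k,t_{k+1}]$.

This contradicts the nonoscillation theorem of \cite{Ne2}, whose short proof in this setting
is as follows. For each $i$ with $e_i(t_k)e_i(t_{k+1})>0$, reverse the sign of $e_i$ after
one of its zeros. The radial projection of the new curve to the unit sphere still has speed
at most $|A|$, but its endpoints make an angle of at least $\pi/2>h$.

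\noindent\textbf{Case 3: $n\ge5$ and $h\ge\pi/(n-1)$.} Put $\nu:=\pi/h$ and $\Lambda:=N/\nu$.
By \eqref{gamma},
\begin{equation}\label{nu}
n+9n^{1/3}<2\nu\le2(n-1),
\end{equation}
so that $n>27$. Let $\delta:=2n^{-1/3}<2/3$, and let $s$ be the largest integer strictly less
than $\nu\cos\delta$. Then $s\ge1$. Also $s\le n-3$, since
$(n-1)(1-\cos\delta)\ge(n-1)n^{-2/3}>2$. We may assume that $N>s$.

On $J:=[t_1,t_N]$ write
\[
\dot e=C_0e+w_0E_n,\qquad C_0:=A-\varepsilon E_ne'/|e|,\qquad w_0:=\varepsilon|e|,
\]
with $\varepsilon>0$ so small that $\int_J|C_0|\le Nh=\pi\Lambda$. Only the last row of $A$
has changed, so $C_0\in\Hs_n(J)$, and $S(w_0)=0$. We apply Lemma 2.2 three times in
succession. The $j$-th application produces $(C_j,w_j)$ from $(C_{j-1},w_{j-1})$, with the
following parameters:
\[
\begin{array}{c|c|c|c}
j&\text{new dimension}&\text{angle}&K_j\\ \hline
1&s+2&\frac\pi2(1-\frac1n)&\lceil\Lambda n/(n-1)\rceil\\[2pt]
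2&s+1&\pi/3&\lceil\frac3\pi K_1\log2n\rceil\\[2pt]
3&s&\delta&\lceil\pi\Lambda/\delta\rceil
\end{array}
\]
Since $\sin(\pi/2n)\ge1/n$, the first application gives $\int_J|C_1|\le2K_1\log2n$, so $K_2$
is admissible. All rows of $C_1$ but the last are rows of $A$. Hence the second application
gives $|C_2|\le2|A|$, so $K_3$ is admissible. In the same way, the third gives
$|C_3|\le|A|/\cos\delta$.

We have $(n-s-1)\frac n{n-1}\le n-s$ and, as $n>27$, $\frac3\pi\frac n{n-1}\le1$. Therefore
\eqref{ccount} yields
\begin{align*}
S(w_3)&\le(n-s-1)K_1+2K_2+2K_3\\
&\le\frac N\nu\big(n-s+2\log2n+\pi n^{1/3}\big)+c,
\end{align*}
where $c$ depends only on $n$. On the other hand,
$\int_{t_k}^{t_{k+s}}|C_3|\le sh/\cos\delta<\pi$ by \eqref{gap}. Lemma 2.3 applies to
$e^{(s)}$ and gives $S(w_3)\ge N-s-1$. The two estimates bound $N$ in terms of $n$ and $h$,
provided that
\begin{equation}\label{need}
\nu+s>n+2\log2n+\pi n^{1/3}.
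\end{equation}
Now $s\ge\nu(1-\delta^2/2)-1\ge\nu-2n^{1/3}-1$, so \eqref{nu} gives $\nu+s>n+7n^{1/3}-1$.
Since $1+2\log2n\le3n^{1/3}$ for $n\ge27$, \eqref{need} holds. \prend

We turn to Proposition 2.2. Fix $P>\pi$ and an integer $q\ge1$, and consider functions with
the symmetry
\begin{equation}\label{sym}
u(t+P)=(-1)^qu(t),\quad t\in\R.
\end{equation}
A \textit{signal of order $d$} is the first component of a nonzero solution of $\dot e=Ae$
with the symmetry \eqref{sym}, where $A$ is a smooth $P$-periodic tridiagonal $d\times d$
matrix with positive superdiagonal and $\max|A|<1$. We use two properties of a signal $w=e_1$
of order $d$.

\textbf{S1.} Let $a$ be smooth, positive and $P$-periodic, and let $u$ satisfy \eqref{sym}. If
$\dot u+cu=aw$ with $|c|<1$, then $u$ is a signal of order $d+1$. If $\ddot u+\omega^2u=aw$
with $0<\omega<1$, then $u$ is a signal of order $d+2$.

Indeed, take $(u,\lambda e')'$ or $(u,\dot u/\omega,\lambda e')'$ as the new state. The new
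matrix is block diagonal with blocks of norm less than one, apart from one superdiagonal entry
$a/\lambda$ or $a/(\lambda\omega)$. Its norm is less than one for large $\lambda$.

\textbf{S2.} Let $\mathcal L$ be $\frac d{dt}+\frac12$, or $\frac{d^2}{dt^2}+\omega^2$ with
$0<\omega<1$ and $\omega P\notin\pi\Z$. Let $Y$ satisfy \eqref{sym}. Suppose that $\mathcal LY$
is a locally finite sum of point masses $c_i$ at points $\tau_i$, with $c_iw(\tau_i)>0$. Then
$Y$ is a limit of signals of order $d+1$, pointwise off the $\tau_i$, in the first case. It is a
uniform limit of signals of order $d+2$ in the second.

Indeed, $\mathcal L$ is invertible under \eqref{sym}. Its Green function is bounded and
continuous off the diagonal in the first case, and Lipschitz in the second. The masses
$c_i/w(\tau_i)$ form a positive $P$-periodic measure. Approximate this measure weakly by smooth
positive $P$-periodic functions $a$, and apply S1 to $u=\mathcal L^{-1}(aw)$.

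\textit{Lemma 2.4:} Let $0<q\varepsilon<\min\{P-\pi,P/2\}$. There is a signal of order $q+1$
which has strictly alternating signs at the points $(i-q/2)\varepsilon$, $i=0,\dots,q$, and no
zero in $[q\varepsilon/2,P-q\varepsilon/2]$. \stend

\textit{Proof:} We prove the assertion with $k$ in place of $q$, for all $0\le k\le q$ of the
same parity as $q$. For $k=0$ take the constant $1$, and for $k=1$ take $\sin(\pi t/P)$. Let $w$
be the signal for some $k\le q-2$. Put $\ell:=P-k\varepsilon$ and
$\omega:=\pi/(\ell-\varepsilon)$. Then
\[
\omega<1,\qquad\omega\varepsilon<\pi,\qquad\pi<\omega\ell\le\omega P<2\pi.
\]
Take as nodes the points $(i-k/2)\varepsilon$, $0\le i\le k$, and their translates by $P\Z$.
Let $Y$ be the continuous function which equals $-\sgn w$ at the nodes and solves
$\ddot Y+\omega^2Y=0$ between them. On each short interval, with midpoint $m$, we have
$Y=\pm\sin(\omega(t-m))/\sin(\omega\varepsilon/2)$. At the ends of the long interval
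$[k\varepsilon/2,P-k\varepsilon/2]$, the function $Y$ takes a common value $\kappa=\pm1$, so on
that interval
\[
Y(t)=\kappa\,\frac{\cos(\omega(t-P/2))}{\cos(\omega\ell/2)},\qquad
\frac\pi2<\frac{\omega\ell}2<\pi.
\]
By these formulas, $|Y|$ has a positive left derivative and a negative right derivative at every
node. The jump of $\dot Y$ at a node therefore has the sign of $-Y$, which is the sign of $w$.
Thus S2 applies.

Moreover, $Y$ has the sign $-\kappa$ for $|t-P/2|<(\ell-\varepsilon)/2$, and in particular on
$[(k+2)\varepsilon/2,P-(k+2)\varepsilon/2]$. So $Y$ has the sign properties required for $k+2$,
and every sufficiently close signal of order $k+3$ has them too. \prend

An \textit{alternation set} of a signal $w$ is an increasing sequence $(\tau_i)_{i\in\Z}$ with
$\tau_{i+q}=\tau_i+P$ and $w(\tau_i)w(\tau_{i+1})<0$.

\textit{Lemma 2.5:} Let $(\tau_i)$ be an alternation set of a signal $w$ of order $d$. If
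$\tau_i<\tilde\tau_i\le\tau_{i+1}$ and $\tilde\tau_{i+q}=\tilde\tau_i+P$ for all $i$, then
$(\tilde\tau_i)$ is an alternation set of a signal of order $d+1$. \stend

\textit{Proof:} After shifting $(\tau_i)$ slightly to the right, we may assume that
$\tau_i<\tilde\tau_i<\tau_{i+1}$. Apply S2 to the function equal to
$\sgn w(\tau_i)\exp(-(t-\tau_i)/2)$ on $[\tau_i,\tau_{i+1})$. \prend

\textit{Proof of Proposition 2.2:} Statement (i) follows from Lemma 2.4 with $q=n-1$. For (ii),
put $q:=\lfloor n/2\rfloor$ and $h:=P/q$.

\noindent\textbf{Claim:} $h\Z$ is an alternation set of a signal $w$ of order $n-1$.

For $n=3$ take $w=\cos(\pi t/h)$. For $q\ge2$, apply Lemma 2.4 with $q\varepsilon<h$, and
translate the signal so that its $q+1$ points become $-(q-1)\varepsilon,\dots,0,\varepsilon$. For
$0\le j\le q-2$ define
\[
\Sigma_j:=\big(\{-i\varepsilon:0\le i\le q-2-j\}\cup\{h,2h,\dots,(j+1)h\}\big)+P\Z.
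\]
The signal has no zero in $[\varepsilon,P-(q-1)\varepsilon]$, which contains $h$. Hence $\Sigma_0$
is an alternation set of it. For consecutive points $\tau<\tau^+$ of $\Sigma_j$, $j<q-2$, the
interval $(\tau,\tau^+]$ contains exactly one point of $\Sigma_{j+1}$. By Lemma 2.5,
$\Sigma_{q-2}=h\Z$ is an alternation set of a signal of order $(q+1)+(q-2)=2q-1$. This proves the
Claim for even $n$. For odd $n$, apply Lemma 2.5 once more, with $\tilde\tau_i=\tau_{i+1}$.

The signal $w$ takes both signs in every interval $(kh,(k+1)h)$. By adding suitable nonnegative
smooth bumps to the constant $1$, we obtain a positive $P$-periodic $a$ with
$\int_{kh}^{(k+1)h}aw=0$ for all $k$. Then $u(t):=\int_0^taw$ vanishes on $h\Z$ and satisfies
\eqref{sym}. By S1 with $c=0$, it is a signal of order $n$ whose matrix has zero first column.
\prend

\section{PROOF OF THEOREMS 1.1 AND 1.2}

By continuity and connectedness, the direction of monotonicity of each $f_i$ in H1 is the same for
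all values of the other arguments. Reversing the signs of suitable coordinates among
$x_2,\dots,x_n$ is an isometry, so we may assume that every $f_i$, $i<n$, is strictly increasing in
$x_{i+1}$.

\textit{Lemma 3.1:} Assume H1, and let $x,z$ be solutions of \eqref{sys} on a compact interval $J$.
Let $L(\cdot)$ be continuous, with $L(t)$ a Lipschitz constant of $f(t,\cdot)$ on the set of points
within distance one of the segment $[z(t),x(t)]$. Then for every $\eta>0$ there is $A\in\Hs_n(J)$
with $|A(t)|\le L(t)+\eta$ a.e., such that $e:=x-z$ solves $\dot e=Ae$. \stend

\textit{Proof:} Mollify $f$ in $x$ with a nonnegative kernel of radius $r<1$ to obtain $f^r$, and put
\[
A^r(t):=\int_0^1\partial_xf^r(t,z(t)+\lambda e(t))\,d\lambda.
\]
This matrix vanishes above the superdiagonal, has nonnegative superdiagonal, and satisfies
$|A^r(t)|\le L(t)$. These conditions define a closed bounded convex subset of $L^2$, so they hold
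for a weak limit point $A^0$ as $r\to0$. Since $A^re=f^r(t,x)-f^r(t,z)\to\dot e$ uniformly, we have
$A^0e=\dot e$ a.e.

To make the superdiagonal strictly positive we use difference quotients, as in \cite{BT}. Let
$\zeta^j:=(z_1,\dots,z_j,x_{j+1},\dots,x_n)'$ and
\[
\Delta_{ij}:=\frac{f_i(t,\zeta^{j-1})-f_i(t,\zeta^j)}{e_j}\quad\text{where }e_j\ne0.
\]
Where $e_j=0$, put $\Delta_{ij}:=1$ if $j=i+1$ and $\Delta_{ij}:=0$ otherwise. Then
$\Delta e=\dot e$, and $\Delta\in\Hs_n(J)$ by H1 and local Lipschitz continuity. It remains to take
$A:=(1-\lambda)A^0+\lambda\Delta$ with $\lambda>0$ small. \prend

\noindent\textbf{Construction of the observer:} Under H2 or forward completeness, the solution
$x(t,t_1,\xi)$ with initial state $\xi$ exists for all $t\ge t_1$ and is continuous in $\xi$. The set
of initial states that reproduce the samples $y(t_1),\dots,y(t_k)$ is therefore closed, and it
contains the true initial state. Select a point $\xi_k$ of least norm in this set, and in \eqref{obs}
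put
\begin{equation}\label{G}
G_k(y(t_1),\dots,y(t_k)):=x(t_k,t_1,\xi_k).
\end{equation}
On data that no solution produces, put $G_k:=0$.

\textit{Proof of Theorem 1.1:} (i) Let $\bar h:=(hL+\gamma_n)/2$ and $N:=N(n,\bar h)$. Suppose that
two solutions have equal outputs at $N$ times with gaps at most $h$. By Lemma 3.1 with small $\eta$,
their difference satisfies the hypotheses of Proposition 2.1 with $\bar h$ in place of $h$. The
solutions thus coincide on an interval, and hence everywhere. In particular, the observer \eqref{G}
is exact from time $t_N$ on.

(ii) By rescaling time we may assume that $L=1$. For $n=2$ take $\dot x_1=\omega x_2$,
$\dot x_2=-\omega x_1$ with $\omega=\pi/h<1$. For $n\ge3$, let $A$ and $e$ be given by
Proposition 2.2(ii) with $P=\lfloor n/2\rfloor h>\pi$. We remove the time dependence by using $x_1$ as
a clock. Choose a smooth function $\chi$ with $0<d\chi/dr\le1$, $|\chi|<2\eta$, and $\chi(r)=r$ for
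$|r|\le\eta$. For small $\eta>0$ define
\[
f_1(x):=\frac1{1-a_{12}(x_1)\chi(x_2)},\qquad
f_i(x):=f_1(x)\sum_{j=2}^na_{ij}(x_1)\chi(x_j),\quad i\ge2.
\]
This smooth system has the form \eqref{sys}, with $\partial f_i/\partial x_{i+1}>0$. Its Jacobian is
$A(x_1)Q(x)+O(\eta)$ uniformly in $x$, where $Q(x)$ is diagonal with entries in $[0,1]$. Since
$\max|A|<1$, H2 holds for small $\eta$.

One solution is $x(t)=tE_1$. Scale $e$ so that $|e|\le\eta$, and put $T(r):=r-e_1(r)$. Then
$dT/dr=1-a_{12}(r)e_2(r)>0$, and $T$ is a diffeomorphism of $\R$. Because the first column of $A$ is
zero, the chain rule shows that
\[
z(T(r)):=(r,e_2(r),\dots,e_n(r))'
\]
defines a second solution. We have $z(T(r))-x(T(r))=e(r)$, whose norm is periodic and positive.
Finally, $e_1(kh)=0$ and $T(kh)=kh$, so the two outputs agree at all times $kh$. \prend

\textit{Proof of Theorem 1.2:} The first assertion of (i) follows from Lemma 3.1 and Lemma 2.1(iii).
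If $t_{k+n-1}-t_k\ge\pi/L$ for all $k$, the rate of the schedule is at most $(n-1)L/\pi$. A schedule of
greater rate therefore contains $n$ samples which determine the solution, and the observer \eqref{G}
is exact after them.

For (ii) assume again that $L=1$, and apply Proposition 2.2(i) with $P=(n-1)/\rho>\pi$. Take $n-1$
zeros of $e_1$ in $[0,P)$ and repeat them with period $P$. The resulting schedule has rate $\rho$, and
the solutions $0$ and $e$ show that it aliases $\dot x=A(t)x$. \prend

\textit{Proof of Corollary 1.1:} Choose $\bar h$ with $\sup_k\int_{t_k}^{t_{k+1}}L<\bar h<\gamma_n$, and
let $N:=N(n,\bar h)$. Use the observer \eqref{G}, for which $|\xi_k|\le|x(t_1)|$. Let $k\ge N$ be so large
that $t_{k-N+1}\ge|x(t_1)|$. On $[t_{k-N+1},t_k]$ both $x(t)$ and $x(t,t_1,\xi_k)$ have norm at most
$\beta(t,t)$, and their outputs agree at the $N$ sampling times. By Lemma 3.1 and Proposition 2.1 the two
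solutions coincide. \prend

\textit{Example:} Consider two unit masses, the first attached to a wall and the second to the first, by
springs with force law $g(r)=r-\arctan r$. With the elongations $x_1,x_3$ and the velocities $x_2,x_4$ as
coordinates,
\[
\dot x_1=x_2,\quad\dot x_2=g(x_3)-g(x_1),\quad\dot x_3=x_4-x_2,\quad\dot x_4=-g(x_3),\qquad y=x_1.
\]
Hypothesis H1 holds, although the linearization at the origin is unobservable. The Jacobian is the
skew-symmetric tridiagonal matrix with unit superdiagonal, multiplied by a diagonal matrix with entries in
$[0,1]$. Hence H2 holds with $L=2\cos(\pi/5)$, and $\pi/(2L)>0.97$. By Theorem 1.1(i), with $N=5$ from
Proposition 2.1, any five measurements of $x_1$ with gaps at most $0.97$ determine the motion.

\end{document}
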